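# Sharp Thresholds for Identifying Cross-Covariances in Functional Mixed Membership Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a functional mixed membership model with $K$ features, $P$ basis functions and $M$ eigenfunctions, the likelihood involves each cross-covariance surface only through its symmetric part. We ask when the antisymmetric part is nevertheless determined. For Gaussian loadings, with $P\to\infty$ and then $K\to\infty$, there are two sharp thresholds. If $M$ is known, the covariance is identified up to $M/KP=1-1/\sqrt2\approx0.293$. If the rank is unrestricted, positive semidefiniteness alone identifies it up to $M/KP=c_*\approx0.193$, and beyond this value a covariance of full rank generates the same data. Equivalently, we determine when a random sum of squares of bilinear forms has a unique Gram matrix. Proofs are given in the Supplementary Materials.

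## 1 Introduction

Mixed membership models describe each observation as a blend of a few latent features. In the functional model of Marco et al. (2022), the features are dependent Gaussian processes $f^{(1)},\dots,f^{(K)}$, and a subject with allocation $z$ contributes a noisy copy of $\sum_kz_kf^{(k)}$. The cross-covariances $C^{(k,l)}(t,t')$ are part of the scientific output. In the electroencephalography (EEG) study of that paper, for example, they relate one feature at 9 Hz to another at 6 Hz.

Such statements have a direction, because $C^{(k,l)}(t,t')$ need not equal $C^{(k,l)}(t',t)$. Yet the likelihood contains only the sum of these two numbers, even when the allocations are known. Any information about their difference must come from the rank or the positivity of the joint covariance. To our knowledge, the strength of this information has not been studied. The identifiability analysis of Dharmawan and Chin (2026), for instance, concerns scalar observations without cross-covariance.

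Algebraically, the question is whether a sum of squares of bilinear forms has a unique Gram matrix. The case $K=2$ is well understood (Calderón, 1973; Blekherman et al., 2019). For forms in $n$ variables, Ottaviani and Turatti (2024) prove generic uniqueness at known rank for up to $n$ squares. Taveira Blomenhofer (2023) proves uniqueness at unrestricted rank on open sets with up to $n-1$ squares. He also reports numerical evidence for order $n^2$ quadratic forms and asks for the largest possible number. In our setting, the number of variables is $K+P$ and the quadratic order is $KP$. The constant $1-1/\sqrt2$ appears as a dimension count in Blekherman et al. (2026).

In this manuscript, we reach order $KP$ and find both sharp constants. The constant $c_*$ is the point at which the recovery curve for positive semidefinite matrices (Oymak and Hassibi, 2010; Donoho et al., 2013) equals one half. That curve concerns independent Gaussian measurements. The recent sharp thresholds for ellipsoid fitting (Misiakiewicz and Wen, 2026; de la Cerda et al., 2026) also involve independent random constraints. Here the constraints are deterministic, and are given by a partial transpose. A partially transposed Wishart matrix is known to be asymptotically semicircular (Aubrun, 2012; Mingo and Popa, 2019). We describe the limit of the whole algebra generated by repeated products and partial transposes, and show that semicircular elements fill exactly half of its centered part.

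Section 2 states the thresholds, and Section 3 develops the representation used to prove them. Section 4 gives the consequence for posterior inference, and Section 5 discusses limitations.

## 2 Cross-Covariance Identifiability

Let $B(t)\in\mathbb R^P$ collect the basis functions, so that $C^{(k,l)}(t,t')=B(t)'\Sigma_{kl}B(t')$. The $P\times P$ blocks $\Sigma_{kl}$ form a matrix $\Sigma\succeq0$ of rank $M\le KP$. With $\mathbf B$ denoting the basis evaluated on the observation grid, the sampling model is
$$Y\mid z\sim N\Big(\mathbf B'\sum_kz_k\nu_k,\ \mathbf B'C_\Sigma(z)\mathbf B+\sigma^2I\Big),\qquad C_\Sigma(z)=\sum_{k,l}z_kz_l\Sigma_{kl}.\tag1$$

Define the partial transpose by $(X^\Gamma)_{kl}=X_{lk}$. It is an orthogonal involution that commutes with transposition. We write $\Pi_\pm X=(X\pm X^\Gamma)/2$. The function $C_\Sigma$ and the matrix $\Pi_+\Sigma$ determine each other, so the covariances equivalent to $\Sigma_0$ are
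$$\mathcal I(\Sigma_0)=\{\Sigma\succeq0:\Pi_+\Sigma=\Pi_+\Sigma_0\}.$$
These are the positive semidefinite Gram matrices of the biquadratic form $x'C_{\Sigma_0}(z)x$.

We call $\Sigma_0$ *identified* if $\mathcal I(\Sigma_0)=\{\Sigma_0\}$. We call it *identified at known rank* if no other member has rank at most $M$. If $\mathcal I(\Sigma_0)$ contains a positive definite matrix, it has the largest possible dimension, $\binom K2\binom P2$. In that case no nonzero linear functional of the antisymmetric parts is determined.

### 2.1 Few Eigenfunctions

Classical arguments cover $M<P$ and locate the threshold for two features.

**Lemma 2.1.** *For almost every $\Phi\in\mathbb R^{KP\times M}$, the matrix $\Sigma_0=\Phi\Phi'$ is identified if $M<P$. If $K=2$ and $M>P$, then $\mathcal I(\Sigma_0)$ contains a positive definite matrix for almost every $\Phi$.*

### 2.2 Sharp Thresholds

Let $\varsigma$ be the semicircle law on $[-2,2]$. For $c\in(0,1)$, put $\bar c=1-c$ and
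$$\delta(c)=\min_{t\in\mathbb R}\Big\{1+t^2-\bar c\int\big(\sqrt{\bar c}\,x+t\big)_+^2\,d\varsigma(x)\Big\}.\tag2$$
The minimizer is positive, and for $t>0$ the expression in braces increases strictly with $c$. It also equals $1-\bar c^2+ct^2+\bar c\int(\sqrt{\bar c}\,x+t)_-^2d\varsigma$. Hence $\delta$ is continuous and strictly increasing, with $\delta(0+)=0$ and $\delta(c)>1-\bar c^2$. There is thus a unique $c_*$ with $\delta(c_*)=1/2$, and $c_*<1-1/\sqrt2$. Numerically, $c_*\approx0.193$.

**Theorem 2.2.** *Let $\Sigma_0=\sum_{m=1}^M\lambda_m\phi_m\phi_m'$, where the $\phi_m\in\mathbb R^{KP}$ are independent standard Gaussian vectors and the $\lambda_m$ are arbitrary positive constants. For each $c\in(0,1)$ there is $K_0$ such that, for every fixed $K\ge K_0$, the following hold with probability tending to one as $P\to\infty$.*

*(a) If $c<c_*$ and $M\le cKP$, then $\Sigma_0$ is identified.*

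*(b) If $c>c_*$ and $M\ge cKP$, then $\mathcal I(\Sigma_0)$ contains a positive definite matrix.*

*(c) If $c<1-1/\sqrt2$ and $M\le cKP$, then $\Sigma_0$ is identified at known rank.*

*(d) If $c>1-1/\sqrt2$ and $M\ge cKP$, then $\mathcal I(\Sigma_0)$ contains infinitely many matrices of rank $M$.*

The uniqueness in (a) and (c) is exact at finite $K$ and $P$.

## 3 A Free Representation of the Model

### 3.1 Many Basis Functions

Fix an integer $0<J<K$ and put $c_K=J/K$. Let $\beta_{kj}$, for $k\le K$ and $j\le J$, be free standard circular variables, and adjoin one spare circular variable $\beta_0$. For each word $u$ in these variables and their adjoints, let $W(u)$ be the free Wick polynomial. These polynomials are orthonormal, and
$$W(u)W(v)=\sum_{u=u_1\mu,\ v=\mu^*v_1}W(u_1v_1).\tag3$$

Let $\mathcal P_K$ be the real algebra of $K\times K$ matrices of polynomials. It has a normalized trace $\tau$, an operator norm $\|\cdot\|$ and a norm $\|x\|_2=\tau(x^*x)^{1/2}$. Its $L^2$ completion is denoted $\mathcal K$. The map $\Gamma$ acts as before.

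Let $b_{kj}$ be independent $P\times P$ matrices with independent $N(0,1/P)$ entries. For $x\in\mathcal P_K$ not involving $\beta_0$, substituting $b$ for $\beta$ gives a random matrix $x(b)$, whose normalized trace converges to $\tau(x)$ in probability. The element
$$s=K^{-1}\sum_{k,l,j}E_{kl}\otimes\beta_{kj}\beta_{lj}^*$$
gives a Wishart matrix $s(b)$ of rank $JP$. The spectrum of $s$ is $\{0\}\cup[(1-\sqrt{c_K})^2,(1+\sqrt{c_K})^2]$. Its kernel projection $p$ has trace $1-c_K$.

**Lemma 3.1.** *In $\mathcal K$, the angle between $T=\{x:pxp=0\}$ and $\{x:x^\Gamma=-x\}$ is at least*
$$\arccos\sqrt{1/2+1/K}-\arccos(1-c_K).$$

To a tensor $\xi\in(\mathbb R^K)^{\otimes(2n+2)}$ we associate the following element of *level* $n$:
$$J^{-n/2}\sum_{k_0,\dots,k_{2n+1}}\ \sum_{j_1,\dots,j_n}\xi_{k_0\dots k_{2n+1}}\,E_{k_0k_{2n+1}}\otimes W(\beta_{k_1j_1}\beta_{k_2j_1}^*\cdots\beta_{k_{2n-1}j_n}\beta_{k_{2n}j_n}^*).$$
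We also denote it by $\xi$. Different levels are orthogonal, and $\|\xi\|_2^2=|\xi|^2/K$, where $|\cdot|$ is the Euclidean norm. The adjoint reverses the indices, and $\Gamma$ exchanges the first index with the last.

For a pairing $\pi$ of $\{0,\dots,2n+1\}$, let $e_\pi$ be $K^{-n/2}$ times the indicator that paired indices agree. The $e_\pi$ span an algebra $\mathcal A_K$. It contains $s=c_K+\sqrt{c_K}\,e_\omega$, where $\omega=\{0,1\}\{2,3\}$. The next lemma is a version of Haagerup's (1979) inequality that is uniform in $K$.

**Lemma 3.2.** *If $x\in\mathcal A_K$ has level at most $n$, then $\|x\|\le C(n+1)^2\|x\|_2$, where $C$ depends only on a lower bound for $c_K$.*

### 3.2 Many Features

Now let $K\to\infty$ with $c_K\to c\in(0,1)$. Let $\mathcal S$ be the set of pairings generated from $\omega$ by concatenation and partial transposition, as specified in Section A.4.

**Lemma 3.3.** *The joint moments of $(e_\pi)_{\pi\in\mathcal S}$ converge. The limits form an orthonormal basis of a real $*$-algebra $\mathcal A_\infty$ of bounded operators, with the following properties.*

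*(i) Lemma 3.2 holds in $\mathcal A_\infty$. If $x_K\in\mathcal A_K$ has the same coefficients as $x\in\mathcal A_\infty$, then $\limsup\|x_K\|\le\|x\|$.*

*(ii) The self-adjoint part of $L^2(\mathcal A_\infty)$ is an orthogonal sum $\mathcal H=\mathbb R1\oplus\mathcal G\oplus\mathcal N$, compatible with levels, and $\Gamma$ exchanges $\mathcal G$ and $\mathcal N$.*

*(iii) The space $\mathcal G$ is a centered semicircular family, free from $s=c+\sqrt c\,e_\omega$. In particular, $\|g\|=2\|g\|_2$ for $g\in\mathcal G$.*

By (ii), a centered eigenvector of $\Gamma$ has exactly half of its squared norm in $\mathcal G$. This is the origin of the equation $\delta(c_*)=1/2$.

**Lemma 3.4.** *(a) If $c<c_*$, there are $\gamma>0$ and self-adjoint $\rho_n\in\mathcal A_\infty$ of level at most $n$ such that $\rho_n^\Gamma=\rho_n$, $s+\rho_n\ge\gamma$ for large $n$, and $n^2\|s\rho_n\|_2\to0$.*

*(b) If $c>c_*$, there are $\gamma>0$ and a self-adjoint $H\in\mathcal A_\infty$ with $H^\Gamma=-H$ and $s+H\ge\gamma$.*

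### 3.3 Return to Finite Matrices

In this subsection $K$ and $J$ are fixed, and $\|\cdot\|_2$ is the normalized Frobenius norm on matrices.

**Lemma 3.5.** *Let $\mathsf x$ act on $\mathcal K$ by $h\mapsto\sum_ix_ihy_i$, for finitely many $x_i,y_i\in\mathcal P_K$ not involving $\beta_0$. Let $\mathsf X$ be the map $H\mapsto\sum_ix_i(b)Hy_i(b)$. Then, as operators on these Hilbert spaces, $\|\mathsf X\|\le\|\mathsf x\|+o(1)$ in probability. In particular, $\|x(b)\|\le\|x\|+o(1)$.*

The last assertion is due to Schultz (2005). Two-sided statements of this kind go back to Akemann and Ostrand (1975), and are discussed for random matrices by Hayes et al. (2026). We use the lemma only as a tool and include a proof.

To turn an approximate certificate of uniqueness into an exact one, we also need polynomials of logarithmic degree.

**Lemma 3.6.** *Fix $A>1$ and $\lambda\in(0,1)$. There are $C,\kappa>0$ such that the following holds for large $P$ and $1\le j\le A\log P$. Let $X$ be a polynomial in the matrices $b$ and their transposes, of degree at most $Aj$, whose coefficients have absolute sum at most $A^j$. If $(\mathbb E\|X\|_2^2)^{1/2}\le A\lambda^j$, then $\mathbb E\|X\|\le Cj^3\lambda^j+P^{-\kappa}$.*

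## 4 Posterior Inference

Lemma 3.2 of Marco et al. (2022) gives weak consistency for the law of the data in the saturated model, which has $KP$ eigenfunctions. Reading it as recovery of $\Sigma$ requires identification.

**Corollary 4.1.** *Let $(z_i,Y_i)$ be independent observed pairs from (1), where $z_i$ has a fixed density on the simplex and $\sigma_0^2>0$. Suppose that $\mathbf B$ has rank $P$ and more than $P$ columns, and that the prior on $(\nu,\Sigma,\sigma^2)$ is proper with full support. Then the posterior of $\Sigma$ almost surely concentrates on every neighborhood of $\mathcal I(\Sigma_0)$. No procedure is consistent at two different points of this set.*

A saturated model therefore recovers every cross-covariance below $c_*$. Between $c_*$ and $1-1/\sqrt2$, the covariance is identified when the number of eigenfunctions is correctly specified, and saturating the model destroys this property. The single-electrode EEG analysis of Marco et al. used $(K,P,M)=(2,8,3)$. It lies in the identified range of Lemma 2.1, provided that the true covariance is a generic one of that rank.

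## 5 Discussion

Positivity recovers all $\binom K2\binom P2$ parameters missing from the likelihood until the rank reaches a fixed fraction of $KP$. The value of that fraction is asymptotic in $K$, and we have not made $K_0$ explicit. It equals $1/2$ for $K=2$, and we do not determine it for other fixed $K$. Parts (a) and (b) use Gaussian loadings, so they do not cover the entrywise shrinkage prior of Marco et al. The negative results persist when the allocations are unknown, whereas the positive results concern recovery of $\Sigma$ from $C_\Sigma$.

## Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 2.1

Let $\Phi_k$ be the blocks of $\Phi$, and write $\Phi(z)=\sum z_k\Phi_k$. Suppose $M<P$. Rank-deficient $P\times M$ matrices have codimension at least two. So, generically, $\Phi(z)$ is injective outside a set of codimension at least two in $\mathbb{CP}^{K-1}$.

Let $\psi$ be in the range of $\Sigma\in\mathcal I(\Sigma_0)$. For real $z$ we have $\psi(z)\psi(z)'\preceq C\,\Phi(z)\Phi(z)'$, so the minors of order $M+1$ of $[\Phi(z),\psi(z)]$ vanish identically. Thus $\psi(z)=\Phi(z)a(z)$, with $a$ holomorphic off the exceptional set. It extends to projective space and is therefore constant. Hence $\Sigma=\Phi R\Phi'$ for some $R$, and $\Phi(z)(R-I)\Phi(z)'=0$ gives $R=I$.

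If $K=2$ and $M>P$, then generically $\Phi(z)$ is onto for all $z\ne0$. The form $x'C_{\Sigma_0}(z)x-\epsilon|x|^2|z|^2$ is nonnegative for small $\epsilon>0$. By Calderón (1973), every nonnegative biquadratic form with $z\in\mathbb R^2$ is a sum of squares of bilinear forms. Adding $\epsilon I$ to its Gram matrix proves the claim. ∎

### A.2 Proof of Lemma 3.1

Write $c=c_K$. Identify $\mathcal K$, up to scale, with $\mathbb R^K\otimes\mathcal F\otimes\mathbb R^K$, where the words form an orthonormal basis of $\mathcal F$. Let $\mathcal D_1$ and $\mathcal D_2$ be the closed spans of the vectors
$$\sum_ke_k\otimes\beta_{kj}u\otimes e_l\qquad\text{and}\qquad\sum_ke_l\otimes u\beta_{kj}^*\otimes e_k,$$
respectively. Their projections commute. Put $\mathcal D=\mathcal D_1+\mathcal D_2$.

Each of these projections selects a type of letter and projects two factors $\mathbb R^K$ onto $K^{-1/2}\sum e_k\otimes e_k$. Two such projections that share exactly one factor have a product of norm at most $1/K$. This applies to $\mathcal D_i$ and $\Gamma\mathcal D_{i'}$ for all $i,i'$, except on one-letter words with $i\neq i'$, where the product is zero. Writing $x\in\mathcal D$ as an orthogonal sum $x_1+x_2$ with $x_i\in\mathcal D_i$, we obtain $|\langle x,x^\Gamma\rangle|\le2\|x\|_2^2/K$. Therefore
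$$\|\Pi_-x\|_2^2\le(1/2+1/K)\|x\|_2^2,\qquad x\in\mathcal D.\tag4$$

Define isometries
$$S(e_j\otimes u\otimes e_l)=K^{-1/2}\sum_ke_k\otimes\beta_{kj}u\otimes e_l,\qquad S_1(e_k\otimes u\otimes e_l)=J^{-1/2}\sum_je_j\otimes\beta_{kj}^*u\otimes e_l,$$
and put $V=SS_1$. The range of $S$ is $\mathcal D_1$. By (3), left multiplication by $s$ equals $SS^*+\sqrt c\,(V+V^*)+c$. If $S^*h=0$, the vectors $V^mh$ are orthogonal and span an invariant subspace on which this operator is tridiagonal. Solving for its kernel gives
$$ph=\bar c\sum_{m\ge0}(-\sqrt c)^mV^mh,\qquad\|ph\|_2^2=\bar c\,\|h\|_2^2.\tag5$$
The mirror formulas hold for $hp$ when $h\perp\mathcal D_2$, with an isometry $\tilde V$ that appends letters on the right.

Let $h\perp\mathcal D$ and $\tau(h)=0$. Then $S^*\tilde V^mh=0$ for all $m$. Indeed, $S^*$ commutes with appending on nonempty words, and the contribution of the empty word is proportional to $\tau(h)$. Thus $S^*(hp)=0$, and $\|php\|_2^2=\bar c^2\|h\|_2^2$. Moreover, $\langle php,p\rangle=\langle h,p\rangle=0$ by (5) applied to $1$, and $\|p\|_2^2=\bar c$.

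It follows that $\|php\|_2\ge\bar c\,\|h\|_2$ for every $h\perp\mathcal D$. So every vector in $T$ makes an angle of at most $\arccos\bar c$ with $\mathcal D$. Combine this with (4) and the triangle inequality for angles. ∎

### A.3 Proof of Lemma 3.2

Let $\xi\frown_i\eta$ contract the last $i$ indices of $\xi$ with the first $i$ indices of $\eta$, in mirror order. For levels $n$ and $m$, formula (3) gives
$$\xi\eta=\sum_{i=1}^{2\min(n,m)+1}\gamma_i\,\xi\frown_i\eta,\qquad\gamma_i=\begin{cases}1,&i\text{ odd},\\J^{-1/2},&i\text{ even}.\end{cases}\tag6$$
The trace is faithful, so the norm of $\xi$ can be computed from its action on such tensors. Hence $\|\xi\|\le\sum_{i\le2n+1}\gamma_i\|\xi_{[i]}\|$, where $\xi_{[i]}$ is $\xi$ viewed as a linear map on its last $i$ indices.

For even $i$, we have $\gamma_i\|\xi_{[i]}\|\le c_K^{-1/2}\|\xi\|_2$. For odd $i\ge K$, we have $\|\xi_{[i]}\|\le|\xi|\le\sqrt i\,\|\xi\|_2$.

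Now let $i<K$ be odd. For $\xi\in\mathcal A_K$, the top eigenspace of $\xi_{[i]}'\xi_{[i]}$ is invariant under signed permutations of the coordinates of $\mathbb R^K$. It contains a vector on which sign changes act by a character $\prod_{k\in I}\epsilon_k$, where $|I|$ is odd and at most $i$. Permutations produce $\binom K{|I|}\ge K$ different characters. The top singular value therefore has multiplicity at least $K$, and $\|\xi_{[i]}\|^2\le|\xi|^2/K=\|\xi\|_2^2$.

Thus $\|\xi\|\le C(n+1)^{3/2}\|\xi\|_2$. Summing over levels with the Cauchy–Schwarz inequality finishes the proof. ∎

### A.4 Proof of Lemma 3.3

The calculus of pairings used here is modeled on Guionnet et al. (2010). The concatenation $\pi\pi'$ joins the last point of $\pi$ to the first point of $\pi'$ and erases both. A pairing has a left factor of level $j$ exactly when a single pair crosses the gap between $2j$ and $2j+1$. Pairings thus form a free monoid. We call its generators *prime*, and products of at least two generators *composite*.

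Let $\pi^*$ be the mirror image of $\pi$, and let $\pi^\Gamma$ be obtained by exchanging the first and last points. Let $\mathcal S$ be the smallest set that contains $1$ and $\omega$ and is closed under concatenation and $\Gamma$. It is also closed under $*$.

Given $\pi\in\mathcal S$ of level $n$, add the $n$ links $\{1,2\},\dots,\{2n-1,2n\}$. By induction, the pairs and links form a single path from $0$ to $2n+1$. If $\pi$ is composite, this path visits the first link before the last. The operation $\Gamma$ reverses the order of the visits, so $\pi^\Gamma$ is then prime.

Every element of $\mathcal S\setminus\{1\}$ is $\omega$, a product of two shorter elements of $\mathcal S$, or the image of one of these under $\Gamma$. Since $\omega^\Gamma\ne\omega$, we obtain two facts:

- The prime factors of an element of $\mathcal S$ belong to $\mathcal S$.
- Within $\mathcal S$, the map $\Gamma$ exchanges the primes other than $\omega$ with the set consisting of $\omega$ and the composites.

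Let $\mathcal G$ and $\mathcal N$ be the self-adjoint parts of the closed spans of these two classes, respectively.

For $\pi\ne\pi'$ we have $\langle e_\pi,e_{\pi'}\rangle=O(1/K)$, while $\|e_\pi\|_2=1$. Also, $e_\pi\frown_ie_{\pi'}=K^{L-(i-1)/2}e_{\pi''}$ for a pairing $\pi''$, where $L\le\lfloor i/2\rfloor$ counts closed loops. All coefficients in (6) therefore converge, and so do all moments. A coefficient has a nonzero limit only when $L=\lfloor i/2\rfloor$, in which case each loop consists of a pair of $\pi$ and its mirror image in $\pi'$. The limiting product is
$$e_\pi e_{\pi'}=\sum_{\pi=\alpha\mu,\ \pi'=\mu^*\alpha'}e_{\alpha\alpha'}\ +\ c^{-1/2}\sum_{\pi=\alpha\omega\mu,\ \pi'=\mu^*\omega\alpha'}e_{\alpha\omega\alpha'}.$$
It preserves the span of $\mathcal S$, which proves (ii).

The space $L^2(\mathcal A_\infty)$ is the full Fock space over the primes of $\mathcal S$. Let $\ell_\pi$ denote the creation operators. For a prime $\pi\ne\omega$, the element $e_\pi$ acts as $\ell_\pi+\ell_{\pi^*}^*$. The element $e_\omega$ acts as $\ell_\omega+\ell_\omega^*+c^{-1/2}\ell_\omega\ell_\omega^*$. Creation operators of orthogonal subspaces generate free algebras, and operators $\ell+\ell^*$ are semicircular (Voiculescu et al., 1992). This proves (iii).

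Lemma 3.2 passes to the limit through the inequality $\|x_Ky_K\|_2\le\|x_K\|\,\|y_K\|_2$. Applied to $(x_K^*x_K)^m$, it gives $\limsup\|x_K\|^{2m}\le C(2mn+1)^2\|x\|^{2m}$. Letting $m\to\infty$ proves (i). ∎

### A.5 Proof of Lemma 3.4

We write $\Pi_{\mathcal G}$ and $\Pi_{\mathcal N}$ for the orthogonal projections, and $Y$ for a finite sum of squares of self-adjoint elements of $\mathcal A_\infty$. The polynomials $p_m=(1-s/4)^m$ converge to $p$ in norm at an exponential rate.

Let $t$ be the minimizer in (2). For a unit vector $g\in\mathcal G$, put
$$y=(p(g+t)p)_+,\qquad r=g+t-y.$$
By freeness, $pgp$ is semicircular with variance $\bar c$ in the corner defined by $p$. Since $\langle r,y\rangle=0$, we have $\|r\|_2^2=\delta(c)$. The first-order condition for $t$ gives $\tau(r)=0$, and hence $\langle g,r\rangle=\delta(c)$. In summary,
$$\|r\|_2^2=\delta(c),\qquad\|g-r\|_2^2=1-\delta(c),\qquad\tau(r)=0,\qquad prp\le0.\tag7$$

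*Part (b).* Consider the cone $\mathcal C=\{Y-\lambda s:\lambda\ge0\}$. We claim that $\Pi_+\mathcal C$ is dense in $\Pi_+\mathcal H$. Otherwise, some nonzero $\rho=\rho^\Gamma$ satisfies $\langle\rho,\mathcal C\rangle\ge0$. Testing against $1$ and $-s$ shows that $\rho^\circ=\rho-\tau(\rho)$ is nonzero.

Let $g$ be the unit vector along $\Pi_{\mathcal G}\rho$. Since $prp\le0$, for each $\epsilon>0$ there is $\lambda$ with $r\le\epsilon+\lambda s$. Thus $-r$ lies in the closure of $\mathcal C$, and $\langle\rho^\circ,r\rangle=\langle\rho,r\rangle\le0$. Consequently,
$$\|\rho^\circ\|_2/\sqrt2=\langle\rho^\circ,g\rangle\le\langle\rho^\circ,g-r\rangle\le\sqrt{1-\delta(c)}\,\|\rho^\circ\|_2.$$
This contradicts $\delta(c)>1/2$.

We may therefore choose $x=1+Y-\lambda s$ with $\|\Pi_+x\|_2\le1/10$. Put $H_0=\Pi_{\mathcal N}x-(\Pi_{\mathcal N}x)^\Gamma$. Then $x-H_0=\tau(x)+2\Pi_{\mathcal G}\Pi_+x$, which has operator norm at most $1/2$ by Lemma 3.3(iii). So $H_0+\lambda s\ge1/2$, and $H=H_0/(\lambda+1)$ has the required properties.

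*Part (a).* We claim that the cone $\{\Pi_-(pYp)\}$ is dense in $\Pi_-\mathcal H$. Otherwise, some nonzero $H=-H^\Gamma$ satisfies $\langle H,pYp\rangle\le0$ for all $Y$. Taking $g$ along $\Pi_{\mathcal G}H$ gives
$$\|H\|_2/\sqrt2=\langle H,g+t\rangle=\langle H,y+r\rangle\le\sqrt{\delta(c)}\,\|H\|_2,$$
which contradicts $\delta(c)<1/2$. We can thus choose $x=p(1+Y)p$ with $\|\Pi_-x\|_2$ as small as we wish.

Put $\Delta x=\Pi_{\mathcal G}(x-x^\Gamma)$. An element of $\mathcal H$ is fixed by $\Gamma$ exactly when $\Delta$ annihilates it. For $h\in\mathcal G$, freeness gives
$$\tau(php)=0,\qquad\Pi_{\mathcal G}(php)=\bar c^2h,\qquad\|php\|_2=\bar c\,\|h\|_2.$$
Therefore $\Delta(php)=\bar c^2(h-\mathsf Rh)$, where $\mathsf Rh=\bar c^{-2}(\Pi_{\mathcal N}(php))^\Gamma$ maps $\mathcal G$ to itself. Its squared norm is $\bar c^{-2}-1<1$. Define
$$h=-\bar c^{-2}\sum_{j\ge0}\mathsf R^j\Delta x,\qquad\rho=p(1+Y+h)p.$$
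Then $\rho^\Gamma=\rho$ and $s\rho=0$. For a suitable $Y$ we have $\|h\|=2\|h\|_2\le1/2$. Then $\rho\ge p/2$, and $s+\rho\ge2\gamma$ for some $\gamma>0$.

Replace $p$ by $p_m$ throughout this construction, and stop the series after $m$ terms. The result has level $O(m^2)$ and lies within $Ce^{-\kappa m}$ of $\rho$ in $L^2$. The component of $\rho$ at level $n$ therefore has norm at most $Ce^{-\kappa'\sqrt n}$. Let $\rho_n$ be the truncation of $\rho$ at level $n$. It is fixed by $\Gamma$, it converges to $\rho$ in operator norm by Lemma 3.3(i), and $n^2\|s\rho_n\|_2\to0$. ∎

### A.6 A Comparison Inequality

Here words are products of the matrices $b$ and their transposes. Colons denote Gaussian Wick ordering, which is the projection of a homogeneous polynomial onto its highest Wiener chaos. Fix $\ell\ge0$, and consider
$$X=\sum a(u,v,w_1,\dots,w_\ell)\ {:}\,(u\otimes v)\prod_{i\le\ell}\operatorname{Tr}w_i\,{:}\,,$$
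where the sum is over words of prescribed lengths, with total length $n\le\log^2P$ and each $w_i$ nonempty. We show that, for large $P$,
$$\mathbb E\|X\|\le C(n+1)^2(\log P)^{7\ell}\,|a|.\tag8$$
The argument combines the pairing bound of Buchholz (2001) with Chebyshev polynomials, used as in Feldheim and Sodin (2010).

Let $m=\lceil\log P\rceil$. Wick's formula expresses $\mathbb E\operatorname{Tr}(XX')^m$ as a sum over *gluings*. A gluing pairs the letter positions and marks each pair as straight (mutually transposed letters) or twisted (equal letters). Because of the Wick ordering, no pair lies inside one of the $2m$ factors. Each gluing contributes a positive weight, which is a power of $P$, times a contraction of $2m$ copies of $a$. Every index in this contraction occurs in two different copies, so the Cauchy–Schwarz inequality bounds it by $|a|^{2m}$.

The same weights arise when all letters are replaced by one GOE matrix $G$ with off-diagonal variance $1/P$. Let $Q_0=1$, $Q_1=x$ and $Q_{k+1}=xQ_k-Q_{k-1}$. By inclusion–exclusion, replacing $G^k$ by $Q_k(G)$ removes exactly the gluings with a straight pair of adjacent positions in that word. Centering a trace removes the gluings in which it is paired only with itself. None of our gluings is removed. Their total weight is therefore at most
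$$\mathbb E\Big[\operatorname{Tr}\big(Q_{|u|}(G)^{2m}\big)\operatorname{Tr}\big(Q_{|v|}(G)^{2m}\big)\prod_i\big(\operatorname{Tr}Q_{|w_i|}(G)-\mathbb E\operatorname{Tr}Q_{|w_i|}(G)\big)^{2m}\Big].$$

On $[-2-t,2+t]$ we have $|Q_k|\le(k+1)e^{k\sqrt t}$ and $|Q_k'|\le(k+1)^3e^{k\sqrt t}$. Moreover, $\Pr(\|G\|>2+t)\le2e^{-Pt^2/4}$ (Davidson and Szarek, 2001). For $q=O(\log P)$, the $L^q$ norm of $\|Q_k(G)\|$ is thus at most $C(k+1)$. The Gaussian $L^q$ Poincaré inequality bounds the $L^q$ norm of a centered trace by $C\sqrt q\,(k+1)^3\le\log^7P$. Hölder's inequality and $P^{1/m}\le e$ now give (8). ∎

### A.7 Proof of Lemma 3.5

By passing to $\mathsf X^*\mathsf X$, we may assume that $\mathsf X$ is self-adjoint.

Fix words $u$ and $v$. The Wick-ordered version of the map $H\mapsto uHv$ is
$$H\mapsto\mathbb E_{\tilde b}\big[u(b+i\tilde b)\,H\,v(b+i\tilde b)\big],$$
where $\tilde b$ is an independent copy of $b$. Wick's formula expands this into finitely many terms. Each is $\pm P^{-g}$ times a word times a product of normalized traces, with $H$ or $H'$ appearing once. Here $g\ge0$, with equality exactly for noncrossing straight pairings. There are three kinds of terms.

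1. If $H$ is inside a trace, the term takes values in the span of words of length at most $|u|+|v|$.
2. If $H$ is outside the traces and $g\ge1$, the term has operator norm $o(1)$ in probability.
3. In the remaining terms, no pair straddles $H$. Their sum factors as $\hat uH\hat v$.

When the traces in $\hat u$ are replaced by their limits, we obtain the conditional expectation of $u(\beta+i\tilde\beta)$ given $\beta$, where $\tilde\beta$ is a free copy. The letters $\beta+i\tilde\beta$ and $\beta^*+i\tilde\beta^*$ have vanishing contractions, so this expectation is $W(u)$. The same holds for $v$.

Now write $\mathsf x^j=\sum_{u,v}C_{uv}\otimes\big(h\mapsto W(u)hW(v)\big)$, where each $C_{uv}$ acts on $K\times K$ matrices and the words have length $O(j)$. Applying $\mathsf x^j$ to $E_{kl}\otimes\beta_0$ produces the orthonormal elements $W(u\beta_0v)$. Hence $\sum|C_{uv}|^2\le K^2\|\mathsf x\|^{2j}$.

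By the expansion above and (8), $\mathsf X^j=\mathsf F+\mathsf Y+o(1)$. Here $\mathbb E\|\mathsf Y\|\le Cj^4\|\mathsf x\|^j$, and $\mathsf F$ takes values in the span $\mathcal W_j$ of the matrices $E_{kl}\otimes u(b)$ with $|u|=O(j)$.

Fix $\epsilon>0$ and take $j$ large. Outside an event of probability $\epsilon+o(1)$, any unit eigenvector of $\mathsf X$ with eigenvalue $\theta$, $|\theta|\ge\|\mathsf x\|+\epsilon$, lies within $1/2$ of $\mathcal W_j$. If one exists, some unit $F\in\mathcal W_j$ has $\|\mathsf X^lF\|_2\ge|\theta|^l/2$ for all $l$. However, for fixed $l$, convergence of moments gives $\|\mathsf X^lF\|_2\le\|\mathsf x\|^l+o(1)$, uniformly over unit $F\in\mathcal W_j$. For large $l$ these bounds are incompatible. ∎

### A.8 Proof of Lemma 3.6

A *diagram* is a matrix $d={:}\,u\prod_{i\le\ell}\operatorname{Tr}w_i\,{:}$ with nonempty words $w_i$. We identify diagrams that differ by permuting, rotating or transposing the $w_i$. We write $\ell(d)=\ell$ and $\|X\|_{L^2}^2=\mathbb E\|X\|_2^2$. Throughout, $n=\lceil Aj\rceil=O(\log P)$.

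*Expansion.* Multiply a diagram on the left by one letter. The result is the Wick-ordered product plus at most one contraction for each existing letter. A straight contraction with the first letter of $u$ has coefficient $1$ and preserves $\ell$. Every other contraction has coefficient $1/P$ and raises $\ell$ by at most one. So the weighted sum $\sum|a_d|P^{\ell(d)/2}$ grows by a factor of at most $2+nP^{-1/2}\le3$. It follows that
$$X=\sum_da_dd,\qquad\sum_d|a_d|P^{\ell(d)/2}\le A_1^j,\qquad A_1=3^AA.\tag9$$

*Near orthogonality.* Diagrams of different degrees are orthogonal in $L^2$. A diagram $d$ of degree $k\le n$ is described by a pairing $\pi$ of $2k+2$ indices: two for each letter and two external ones. The inner product of $d$ and $\tilde d$ is a sum over bijections between their letters that preserve the underlying matrix. Each bijection transports the pairing of $\tilde d$ to a pairing $\tilde\pi$, and contributes $P^{L(\pi,\tilde\pi)-k-1}$, where $L$ counts loops.

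The pairing $\tilde\pi$ determines $\tilde d$. It arises from at most $n^{\ell(\tilde d)}$ bijections, because the image of one letter in each trace determines the rest. In addition,
$$\sum_{\tilde\pi}P^{L(\pi,\tilde\pi)-k-1}=\prod_{i\le k}(1+2i/P)=1+O(n^2/P),$$
and the term $\tilde\pi=\pi$ equals $1$. Hence $\|d\|_{L^2}^2\le2n^{\ell(d)}$. For fixed $\ell_0$, the Gram matrix of the diagrams with $\ell\le\ell_0$ has diagonal entries at least $1$ and off-diagonal row sums $o(1)$. It is thus at least $I/2$.

*Conclusion.* By (9), the terms with $\ell>\ell_0$ have total $L^2$ norm at most $\sqrt2A_1^j(n/P)^{\ell_0/2}$. For a large constant $\ell_0$, this is at most $\lambda^j/P$, so their expected operator norm is at most $\lambda^j$. By near orthogonality, the remaining coefficients have Euclidean norm at most $C\lambda^j$.

Apply (8), with $v$ empty, to each pattern of word lengths. The terms with $\ell=0$ contribute at most $Cj^3\lambda^j$. The coefficients with $1\le\ell\le\ell_0$ have Euclidean norm at most $\min(C\lambda^j,A_1^jP^{-1/2})\le CP^{-2\kappa}$ for some $\kappa>0$. These terms contribute at most $P^{-2\kappa}$ times a power of $\log P$. ∎

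### A.9 Proof of Theorem 2.2

Take $J=\lfloor cK\rfloor+1$ for (a) and (c), and $J=\lfloor cK\rfloor$ for (b). Let the first $\min(M,JP)$ columns of the block matrix $\sqrt P\,(b_{kj})$ be the $\phi_m$. Let $U$ and $U_1$ be the ranges of $\Sigma_0$ and $s(b)$. For a subspace $E$, let $T_E$ be the space of matrices whose compression to $E^\perp$ vanishes.

*Part (b).* By Lemmas 3.4(b), 3.3(i) and 3.5, for large $K$ we have $s(b)+H_K(b)\succ0$ with probability tending to one. The symmetric matrix $H_K(b)$ is then positive definite on $U^\perp\subset U_1^\perp$, and $\Pi_+H_K(b)=0$. Hence $\Sigma_0+\epsilon H_K(b)$ is a positive definite member of $\mathcal I(\Sigma_0)$ for small $\epsilon>0$.

*A good event.* Suppose $c<1-1/\sqrt2$. For large $K$, the angle in Lemma 3.1 is bounded below uniformly in $K$. The projection onto $T_{U_1}$ is approximated in norm by $H\mapsto H-p_m(b)Hp_m(b)$, with $p_m=(1-s/4)^m$. Also, $H^\Gamma=\sum_{k,l}E_{kl}HE_{kl}$. Lemma 3.5 therefore shows that $\|\Pi_-\Pi_{T_{U_1}}\|$ is bounded away from $1$ with probability tending to one.

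This norm is a Lipschitz function of the Haar rotation that defines $U_1$. By concentration on the special orthogonal group and Gaussian singular value bounds (Davidson and Szarek, 2001), there are $\theta<1$ and $a,\kappa>0$ such that the event
$$\mathcal E=\big\{\|\Pi_-\Pi_{T_{U_1}}\|\le\theta,\ \operatorname{spec}s(b)\subset\{0\}\cup[a,4]\big\}$$
has probability at least $1-e^{-\kappa P}$ for large $P$. On $\mathcal E$, the map $\Pi_+$ is injective on $T_{U_1}$.

*Part (a).* On $\mathcal K$, put $\mathsf Sx=sx+xs$ and $\mathsf L=\Pi_+\mathsf S\Pi_+/8$, so that $0\le\mathsf L\le1$. The operator $\mathsf S$ vanishes on $T^\perp$ and is bounded below on $T$. The nonzero spectrum of $\mathsf L$ is that of $\mathsf S^{1/2}\Pi_+\mathsf S^{1/2}/8$. By Lemma 3.1, it lies in $[\eta,1]$, with $\eta>0$ independent of large $K$.

Let $\rho\in\mathcal A_K$ have the same coefficients as $\rho_n$ in Lemma 3.4(a), and put $x_j=(1-\mathsf L)^j\mathsf L\rho$. This element of $\mathcal A_K$ has level at most $n+j+1$, and $\|x_j\|_2\le(1-\eta)^j\|s\rho\|_2$. By Lemma 3.2,
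$$\sum_{j\ge0}\|x_j\|\le Cn^2\|s\rho\|_2,$$
with $C$ depending only on $c$. Choosing first $n$ and then $K_0$, we obtain, for all $K\ge K_0$,
$$s+\rho\ge\gamma/2,\qquad\sum_j\|x_j\|\le\gamma/8.$$

Fix such a $K$. On $\mathcal E$, the matrix version of $\mathsf L$ also has a spectral gap, so $\|x_j(b)\|_2\le C\lambda^j$ for some $\lambda<1$. The blocks of $x_j(b)$ have degree $O(j)$ and absolute coefficient sum $e^{O(j)}$. Since $\mathcal E^c$ is exponentially unlikely, the bound $C\lambda^j$ also holds in $L^2$ for $j=O(\log P)$. For a large constant $A$, we control $\sum_j\|x_j(b)\|$ in three ranges.

- For $j\le j_0$, Lemma 3.5 bounds the sum by $\gamma/8+o(1)$ in probability.
- For $j_0<j\le A\log P$, Lemma 3.6 bounds its expectation by $C\sum_{j>j_0}j^3\lambda^j+o(1)$.
- For $j>A\log P$, the inequality $\|\cdot\|\le\sqrt{KP}\,\|\cdot\|_2$ makes the sum $o(1)$ on $\mathcal E$.

As $j_0$ is arbitrary, the total is at most $\gamma/4$ with probability tending to one.

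The symmetric matrix $R=\rho(b)-\sum_jx_j(b)$ is the projection of $\rho(b)$ onto the kernel of the matrix version of $\mathsf L$. It satisfies $R^\Gamma=R$ and $\langle R,s(b)R+Rs(b)\rangle=0$, so $s(b)R=0$. By Lemma 3.5 and the preceding bound, $s(b)+R\succ0$ with probability tending to one. Thus $R$ vanishes on $U_1$ and is positive definite on $U_1^\perp$.

Let $\Sigma\in\mathcal I(\Sigma_0)$. Since $U\subset U_1$, we have $\operatorname{Tr}R\Sigma=\operatorname{Tr}R\Sigma_0=0$. The range of $\Sigma$ therefore lies in $U_1$, and $\Sigma-\Sigma_0\in T_{U_1}$. Injectivity of $\Pi_+$ on this space gives $\Sigma=\Sigma_0$.

*Part (c).* We use the contact locus argument of Ottaviani and Turatti (2024), with one spare summand as in Casarotti and Mella (2023). Let $\mathcal V$ be the Zariski closure of the image under $\Pi_+$ of the symmetric matrices of rank at most $M$. Almost surely, $\Pi_+\Sigma_0$ is a smooth point of $\mathcal V$, and its tangent space is the image of the symmetric matrices in $T_U$.

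Work on $\mathcal E$, and choose $u\in U_1\setminus U$, which is possible because $JP>M$. Let $\Sigma\in\mathcal I(\Sigma_0)$ have rank at most $M$, and let $v=\Sigma x$ be in its range. The curve $(I+\epsilon ux')\Sigma(I+\epsilon xu')$ has velocity $uv'+vu'$, so $\Pi_+(uv'+vu')\in\Pi_+T_U$. Both $uv'+vu'$ and $T_U$ lie in $T_{U_1}$, where $\Pi_+$ is injective. Hence $uv'+vu'\in T_U$, which forces $v\in U$. Thus $\Sigma-\Sigma_0\in T_U$, and $\Sigma=\Sigma_0$.

*Part (d).* The positive semidefinite matrices of rank $M$ form a manifold of dimension $\binom{KP+1}2-\binom{KP-M+1}2$. For large $K$ and $P$, this exceeds $\binom{K+1}2\binom{P+1}2$, the dimension of the symmetric matrices fixed by $\Gamma$. The restriction of $\Pi_+$ to this manifold has constant rank on an open set of full measure. There its fibers have positive dimension. ∎

### A.10 Proof of Corollary 4.1

The Kullback–Leibler divergence is continuous at the true parameter. By Schwartz's (1965) theorem, the posterior concentrates on weak neighborhoods of the true law of $(z,Y)$.

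Consider a sequence of parameters whose laws converge weakly to the true law. Tightness forces the sequence to be bounded, since $\sum z_k\nu_k$ and $\operatorname{Tr}C_\Sigma(z)$ are nonzero polynomials whenever $\nu\ne0$ and $0\neq\Sigma\succeq0$. Every limit point generates the true law. It has $\sigma^2=\sigma_0^2$, because this is the smallest eigenvalue of the covariance in (1). Hence $C_\Sigma=C_{\Sigma_0}$ and $\Sigma\in\mathcal I(\Sigma_0)$, which proves the first assertion. The second holds because all members of $\mathcal I(\Sigma_0)$ generate the same law. ∎
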